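# ε-discrepancy sets from a union bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon and Mansour proved that for every prime $p$ and every $n>1$ there is an explicit set of $(p-1)^2$ vectors in $Z_p^n$ whose nontrivial normalized Fourier coefficients have absolute value at most $\frac{n-1}{p-1}$. We prove this theorem, with the same parameters, for a set that differs from theirs in one coordinate. After this change the estimate is a plain union bound, with no counting of level sets and no cancellation between terms of opposite sign. The proof is shorter than the original one. It is about as long as the shortest earlier argument we know, and improves on that argument only in that it needs less information about the character sums.

## 1 Introduction

Let $p$ be a prime and put $\omega=e^{2\pi i/p}$. For a nonempty set $A\subset Z_p^n$ and $\alpha\in Z_p^n$ write

$$DISC_A(\alpha)=\left|E_{z\in A}\,\omega^{\langle\alpha,z\rangle}\right|,$$

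where $E$ denotes the uniform average.

**Definition 1** We call $A$ an *$\varepsilon$ discrepancy set* when $DISC_A(\alpha)\le\varepsilon$ holds for all nonzero $\alpha\in Z_p^n$.

The main theorem of Alon and Mansour [AM95, Theorem 1.1] asserts that an explicit $\frac{n-1}{p-1}$ discrepancy set of size $(p-1)^2$ exists. We prove it in the following form, where $Z_p^*=Z_p\setminus\{0\}$.

**Theorem 1.1** *Let $p$ be a prime and let $n>1$. The set*

$$B_p^n=\{(x,\;y,\;xy,\;x^2y,\;\dots,\;x^{n-2}y)\mid x,y\in Z_p^*\}\subset Z_p^n$$

*has $(p-1)^2$ elements and is an $\frac{n-1}{p-1}$ discrepancy set.*

Alon and Mansour use the vectors $(y,xy,\dots,x^{n-1}y)$ with $x,y\in Z_p^*$, which come from the powering construction of Alon, Goldreich, Håstad and Peralta [AGHP92]. The inner product of such a vector with $\alpha$ is $yP(x)$, where $P$ is a polynomial of degree at most $n-1$. Their proof counts how often $yP(x)$ takes each value.

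The shortest earlier argument we know sums over $y$ first. It is standard when $x$ and $y$ range over the whole field; see Reingold, Vadhan and Wigderson [RVW02, Section 5.2], who follow [AR94], and also Tzur [Tzu09]. That version gives a multiset of size $p^2$, but it adapts to Alon and Mansour's set as follows. The first two coordinates determine $x$ and $y$, so the vectors are distinct. The sum of $\omega^{yP(x)}$ over $y\in Z_p^*$ is $p-1$ if $P(x)=0$, and $-1$ otherwise. If $P\ne0$ has $r\le n-1$ roots in $Z_p^*$, the full sum is therefore

$$r(p-1)-(p-1-r).$$

This is a difference of two numbers in $[0,(n-1)(p-1)]$, which gives the bound. The minus sign matters here. When $r=n-1$ and $n<p$, taking absolute values of the inner sums gives $(n-1)(p-1)+(p-n)$, which is too large.

Our change is to discard the coordinate $x^{n-1}y$ and insert $x$ itself. This lowers the degree of the polynomial by one, and the root saved pays for all the other inner sums. We can then take absolute values at once, and the constant appears as

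$$\frac{n-2}{p-1}+\frac1{p-1}.$$

The exact evaluation of the full sum and the comparison of its positive and negative parts both disappear. The size of the set is also evident, since $x$ and $y$ are coordinates. The cost is one extra line, for the case that the polynomial is zero. Thus we do not beat the adapted argument in length, and we use the same two elementary facts: the sum of a geometric series and the bound on the number of roots of a polynomial. What we gain is a proof that needs only upper bounds on absolute values, and so works unchanged for any subset of $Z_p$ in place of $Z_p^*$.

The union bound itself is not new. It underlies the variant in [AM95, Section 3.2], where $y$ ranges over a set of small discrepancy; a binary counterpart is noted in [Bsh16, Section 3.2]. Our phase has the Maiorana–McFarland form $g(x)+y\pi(x)$ [McF73], and for $n=3$ our set lies on the classical graph of the product $xy$. We claim only the observation that exchanging one coordinate makes the union bound deliver the exact parameters of [AM95]. We have not seen this elsewhere, although a change this small may well have been noticed before.

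## 2 Construction of the discrepancy set

Fix a prime $p$ and $n>1$. For a nonempty set $T\subset Z_p$ let

$$B^n(T)=\{(x,y,xy,\dots,x^{n-2}y)\mid x,y\in T\}.$$

For $n=2$ this is $T\times T$. Since $x$ and $y$ are the first two coordinates, $|B^n(T)|=|T|^2$.

**Claim 2.1** *$Z_p^*$ is a $\frac1{p-1}$ discrepancy set in $Z_p$.*

**Proof:** For $c\neq0$ the geometric sum $\sum_{y\in Z_p}\omega^{cy}$ vanishes, so $\left|\sum_{y\ne0}\omega^{cy}\right|=1$. □

**Theorem 2.2** *If $T$ is a $\delta$ discrepancy set in $Z_p$, then $B^n(T)$ is a $\left(\frac{n-2}{|T|}+\delta\right)$ discrepancy set in $Z_p^n$.*

**Proof:** Let $\alpha=(a,b_0,\dots,b_{n-2})\neq\vec0$ and put $Q(X)=\sum_j b_jX^j$. Then

$$DISC_{B^n(T)}(\alpha)=\left|E_{x,y\in T}\,\omega^{ax+Q(x)y}\right|.$$

If all the $b_j$ are zero, then $a\ne0$ and this is at most $\delta$. Otherwise $Q$ has at most $n-2$ roots, and

$$\left|E_{x,y}\,\omega^{ax+Q(x)y}\right|\;\le\;E_x\left|E_y\,\omega^{Q(x)y}\right|\;\le\;\Pr_x[Q(x)=0]+\delta\;\le\;\frac{n-2}{|T|}+\delta,$$

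because the average over $y$ has absolute value at most $1$ when $Q(x)=0$, and at most $\delta$ when $Q(x)\neq0$. □

Taking $T=Z_p^*$ and $\delta=\frac1{p-1}$ gives Theorem 1.1. No relation between $n$ and $p$ was assumed, and $p=2$ is allowed.

## 3 Applications

Nothing in this section is needed for Theorem 1.1.

### 3.1 Testing multivariate polynomials

The zero test behind the interpolation algorithm of [AM95] uses only the discrepancy of the set, so $B_p^n$ can be substituted in it. We recall the relevant estimate [AM95, Claim 3.2], with the degree assumption made explicit.

**Claim 3.1** *Let $n>1$, and let $P=\sum_e c_eX_1^{e_1}\cdots X_n^{e_n}$ have real coefficients and degree less than the prime $p$ in each variable. If $\sum_e|c_e|\le L$, then*

$$\left|E_{z\in B_p^n}\,|P(\omega^{z_1},\dots,\omega^{z_n})|^2-\sum_e c_e^2\right|\le\frac{n-1}{p-1}L^2.$$

**Proof:** The average equals $\sum_{e,f}c_ec_f\,E_z\,\omega^{\langle e-f,z\rangle}$. The terms with $e=f$ sum to $\sum_e c_e^2$. For $e\ne f$ the degree assumption makes $e-f$ nonzero modulo $p$. By Theorem 1.1, the corresponding term has absolute value at most $\frac{n-1}{p-1}|c_e||c_f|$. Summing these bounds proves the claim. □

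Suppose in addition that the coefficients are integers and that $p-1>2(n-1)L^2$. The error is then below $1/2$, so $P$ is the zero polynomial exactly when the average is below $1/2$. This test uses $(p-1)^2$ evaluations.

### 3.2 Using the whole field

The field $Z_p$ is a $0$ discrepancy set in itself, so Theorem 2.2 also gives the following.

**Corollary 3.2** *For a prime $p$ and $n>1$, the set $B^n(Z_p)$ has $p^2$ elements and is an $\frac{n-2}{p}$ discrepancy set.*

For $n\le p+1$ this bound is attained: take $a=0$ and let $Q$ have $n-2$ distinct roots. In the same range, the multiset of the $p^2$ vectors $(y,xy,\dots,x^{n-1}y)$ has a nontrivial coefficient equal to $\frac{n-1}{p}$, obtained from a polynomial with $n-1$ distinct roots. Hence the bound of Theorem 2.2 fails for the powering vectors, and the exchange of a coordinate is essential to it.

## 4 Conclusion and open questions

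A $\delta$ discrepancy set $T\subset Z_p$ lifts, by a union bound, to a subset of $Z_p^n$ of size $|T|^2$ and discrepancy at most $\frac{n-2}{|T|}+\delta$. The theorem of Alon and Mansour is the case $T=Z_p^*$.

We do not know an equally elementary proof that avoids the bound on the number of roots of a polynomial. Our argument also makes no progress on the problem, posed in [AM95], of explicitly matching the size $O(n\log p/\varepsilon^2)$ achieved by random sets.
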